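# Reaching Every Solution of a Nondegenerate Linear Complementarity Problem by Complementary Pivoting

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear complementarity problem of order $n$ asks for complementary nonnegative vectors $w,z$ with $w=Mz+q$. Todd extended Lemke's algorithm by adding one pair of variables and searching the resulting graph of almost complementary paths. His method succeeds if a solution lies in the component of the starting point, and can fail otherwise. We remove this condition by adding $n$ more pairs. For every matrix $M$ and every nondegenerate $q$, all solutions then lie in the starting component, and a solution with $d$ positive $z$-variables is at most $3d+1$ pivots from the start. The search may still take exponential time. When the added coefficients must be chosen from $M$ alone, we show that $2n+2$ added pairs suffice for all nondegenerate $q$, and that some matrices need more than $n/8$. We also give an application to equilibria that Lemke–Howson paths cannot reach.

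## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for $w,z$ with

$$w=q+Mz,\qquad w\ge0,\quad z\ge0, \tag{1}$$

$$w^Tz=0. \tag{2}$$

Let $e$ denote a vector of ones. Todd [16] embeds this problem in the bounded system

$$w=q+ez_0+Mz,\qquad w_0=k-z_0-e^Tz,\qquad w_0,w,z_0,z\ge0, \tag{3}$$

where $k$ is large and $(w_0,z_0)$ is a new complementary pair. The point $z_0=k$, $z=0$ is complementary. His Algorithm 1 starts there and follows the almost complementary paths that leave each complementary point it meets. His Theorem 1 states that the first path is that of Lemke's algorithm [10], and that the search solves the LCP provided a solution lies in the starting component. His Example 2 has two solutions, both outside that component. He asks which further matrices the method can process.

The known guarantees for Lemke's algorithm concern special classes of matrices; see [6, 7] and the survey in [1]. Todd's later paper [17] continues past a secondary ray by a projective transformation and gives conditions for success. Unreachable solutions also occur in bimatrix games [2, 13], even in games of rank one [15]; see also [14]. Arbitrary matrices can be handled by implicit enumeration [3, 9], which is not confined to almost complementary paths. The PSPACE-completeness theorem of [8] implies that such paths can simulate an enumeration, but inside a polynomially larger game that encodes a circuit.

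We show that every LCP is a principal subproblem of an explicit problem of order $2n$ on which Todd's search reaches all nondegenerate solutions of the original. No assumption on $M$ is needed. We know of no earlier embedding of linear size with this property.

The following terms apply to any system with $\nu$ equations and $\nu$ complementary pairs. A feasible point is *$i$-almost complementary* if every pair, except possibly pair $i$, contains a zero. The graph $G_i$ consists of the vertices and edges of the feasible polytope all of whose points are $i$-almost complementary. The graph $G$ is the union of the $G_i$.

A feasible point is *regular* if exactly $\nu$ variables vanish there and no other solution of the equations has these variables equal to zero. It is then a nondegenerate vertex. Two regular vertices whose zero sets differ by one exchange are one pivot apart. If a system is degenerate, $G$ means the graph of a lexicographic perturbation. Regular vertices, and the edges between them, survive every such perturbation.

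A solution of the LCP with support $S=\{i:z_i>0\}$ is regular exactly when $w+z>0$ and the principal submatrix $M_{SS}$ is nonsingular. As in [16], we call (1) *nondegenerate* if none of its points has more than $n$ zeros. In that case every solution is regular, because a null vector of $M_{SS}$ would lead to a feasible point with an additional zero.

In §2 we give the embedding, prove the main theorem, and describe a search that keeps no list of visited points. In §3 we determine, within a constant factor, how many pairs must be added in the worst case when their coefficients may not depend on $q$. Games are treated in §4, and §5 discusses the limits of the results.

## 2. The Algorithms

We use the maximum norm for vectors and the induced norm for matrices. An empty matrix has determinant 1. Given $\mu\in(0,1]$, choose in turn:

- a number $a$ that is at least $\|M\|+1$, at least $\|q\|$, and at least $\|M_{SS}^{-1}\|$ for every nonsingular $M_{SS}$;
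- a number $\varepsilon$ with $0<\varepsilon\le \mu/(9a^4)$;
- a number $\delta\in[0,\varepsilon]$ such that $N=M-\delta I$ has no zero principal minor (this excludes finitely many values);
- a number $b\ge1$ that is at least $\|N_{SS}^{-1}\|$ for every $S$.

Put $\lambda=1/(2a^2b)$ and $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^n)$. Note that $\|N\|\le a$. The *doubled problem* has data

$$M'=\begin{pmatrix}M&-(I+N\Lambda)\\ \delta I&-I\end{pmatrix},\qquad q'=\begin{pmatrix}q\\ \varepsilon e\end{pmatrix}.$$

Todd's system (3) for the doubled problem is

$$w=q+ez_0+Mz-(I+N\Lambda)y, \tag{4a}$$

$$v=\varepsilon e+ez_0+\delta z-y, \tag{4b}$$

$$w_0=k-z_0-e^Tz-e^Ty, \tag{4c}$$

with all variables nonnegative. The pair $(v_j,y_j)$ has index $n+j$. Let $P$ be the polyhedron defined by (4a), (4b) and nonnegativity. Following [16], we choose $k$ to exceed $z_0+e^Tz+e^Ty$ at every vertex of $P$.

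The *initial solution* has $z_0=k$ and $z=y=0$. A complementary solution of (4) is *desirable* if $z_0=0$ and $y=0$; its $(w,z)$ part then solves the LCP. *Todd's search* follows $G_0$ from the initial solution, and then explores the rest of that component of $G$ until it finds a desirable solution.

**Theorem 1.** Let $M$ and $q$ be arbitrary. Let $\mu\in(0,1]$ be a lower bound on the positive coordinates of all regular solutions of the LCP, and form (4) as above.

a) The face $y=0$ of (4) is the system (3), and no path of $G_0,\dots,G_n$ leaves this face. In particular, the first path of Todd's search is still that of Lemke's algorithm.

b) Every regular solution of the LCP with $d$ positive $z$-variables is joined to the initial solution by a path of $3d+1$ edges in $G$.

c) If (1) is nondegenerate, Todd's search on (4) finds a solution of the LCP whenever one exists. If it is not stopped at desirable solutions, it finds them all.

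d) For integer $M$ and $q$, suitable values of $\mu$ and all the other parameters can be computed in polynomial time.

Each new pair acts as a two-position switch, a device familiar from hardness proofs such as [5]. The switches create one complementary vertex for each subset of $\{1,\dots,n\}$, and the lexicographic weights $\lambda^j$ join these vertices in a tree. The calculations rest on subtracting (4b) from (4a), which gives

$$\omega=q-\varepsilon e+N\zeta,\qquad\text{where }\ \omega=w-v,\quad \zeta=z-\Lambda y. \tag{5}$$

Equations (5) and (4b) together are equivalent to (4a) and (4b).

We need three lemmas. The first uses the argument of Lemma 1 of [16].

**Lemma 1.** Let $Z$ consist of $2n$ of the $4n$ coordinates of $w,z,v,y$. Suppose that, with the variables of $Z$ set to zero, equations (4a) and (4b) have exactly one solution for each $z_0$. Suppose also that each of the other $2n$ coordinates is strictly increasing in $z_0$. Then (4) has a regular vertex with zero set $Z\cup\{w_0\}$.

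*Proof.* These solutions form a line. Its intersection with $P$ is a half-line and a face of $P$. The endpoint is therefore a vertex of $P$, so $w_0>0$ there. Along the half-line $w_0$ decreases with slope at most $-1$. It vanishes at exactly one point, which lies beyond the endpoint. At that point $z_0$ and the other $2n$ coordinates are positive. ∎

**Lemma 2.** For every $S\subseteq\{1,\dots,n\}$, system (4) has a regular complementary vertex $U(S)$ whose zeros are

$$w_0,\qquad w_i,v_i\ \ (i\in S),\qquad z_i,y_i\ \ (i\notin S).$$

If $j=\max S$ and $R=S\setminus\{j\}$, then $U(R)$ and $U(S)$ are joined by two edges of $G$ that meet at a regular vertex.

*Proof.* A dot denotes the derivative with respect to $z_0$. If $w_i=v_i=0$, then $\omega_i=0$, and (4b) gives

$$(1-\delta\lambda^i)z_i=\zeta_i+\lambda^i(\varepsilon+z_0),\qquad y_i=\varepsilon+z_0+\delta z_i. \tag{6}$$

If $z_i=y_i=0$, then $\zeta_i=0$, and

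$$v_i=\varepsilon+z_0,\qquad w_i=\omega_i+\varepsilon+z_0. \tag{7}$$

Impose the zeros of $U(S)$ other than $w_0$. Since $N_{SS}$ is nonsingular, (5) determines $\zeta$ and $\omega$, and they do not depend on $z_0$. By (6) and (7), the remaining variables are uniquely determined and strictly increasing. Lemma 1 gives $U(S)$.

Now impose

$$w_i=v_i=0\ \ (i\in R),\qquad z_i=y_i=0\ \ (i\notin S),\qquad z_j=0.$$

Then $\zeta_j=-\lambda^jy_j$. Since $N_{RR}$ is nonsingular, (5) determines $\zeta$ and $\omega$ as affine functions of $y_j$ alone. Put

$$\sigma=N_{jj}-N_{jR}N_{RR}^{-1}N_{Rj}=\frac{\det N_{SS}}{\det N_{RR}}\ne0.$$

For some constant $c$ we obtain

$$v_j=\varepsilon+z_0-y_j,\qquad w_j=c+z_0-(1+\sigma\lambda^j)y_j.$$

We impose one more zero, according to the sign of $\sigma$.

- If $\sigma<0$, set $v_j=0$. Then $\dot y_j=1$ and $\dot w_j=-\sigma\lambda^j>0$.
- If $\sigma>0$, set $w_j=0$. Then $\dot y_j=1/(1+\sigma\lambda^j)$ and $\dot v_j=1-\dot y_j>0$.

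In both cases all variables are determined by $z_0$, and $0<\dot y_j\le1$. From $\dot\zeta_R=-N_{RR}^{-1}N_{Rj}\dot\zeta_j$ and $\dot\omega=N\dot\zeta$ we get

$$\|\dot\zeta\|\le ab\lambda^j\le\tfrac12\lambda^{j-1},\qquad \|\dot\omega\|\le a^2b\lambda^j\le\tfrac12.$$

For $i\in R$ we have $\lambda^i\ge\lambda^{j-1}$, so (6) gives $\dot z_i>0$ and $\dot y_i>0$. For $i\notin S$, (7) gives $\dot v_i>0$ and $\dot w_i>0$. Lemma 1 now yields a regular vertex $W$.

The zero sets of $U(R)$, $W$ and $U(S)$ agree outside $\{w_j,z_j,v_j,y_j\}$. Within this set they are as follows.

| | $U(R)$ | $W$ | $U(S)$ |
|---|---|---|---|
| $\sigma<0$ | $z_j,\ y_j$ | $z_j,\ v_j$ | $w_j,\ v_j$ |
| $\sigma>0$ | $z_j,\ y_j$ | $z_j,\ w_j$ | $w_j,\ v_j$ |

In the first row, an edge of $G_{n+j}$ is followed by an edge of $G_j$. In the second row, both edges belong to $G_{n+j}$. ∎

**Lemma 3.** Let $(w^*,z^*)$ be a regular solution of the LCP with support $S$ and with all positive coordinates at least $\mu$. For every $R\subseteq S$, system (4) has a regular complementary vertex $X(S,R)$ whose zeros are

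$$z_0,\qquad w_i\ (i\in S),\qquad z_i\ (i\notin S),\qquad v_i\ (i\in R),\qquad y_i\ (i\notin R).$$

*Proof.* Impose the listed zeros among $z_0,w,z$. Since $M_{SS}$ is nonsingular, (4a) determines affine functions $z(y)$ and $w(y)$, with $z(0)=z^*$ and $w(0)=w^*$. As $\|I+N\Lambda\|\le2$ and $\|M\|\le a-1$,

$$\|z(y)-z^*\|\le2a\|y\|,\qquad \|w(y)-w^*\|\le2a^2\|y\|. \tag{8}$$

The remaining zeros require $y_i=\varepsilon+\delta z_i(y)$ for $i\in R$, and $y_i=0$ otherwise. This is a fixed-point equation for an affine map with Lipschitz constant at most $2a\delta\le\frac12$, so it has exactly one solution.

Since $\|z^*\|\le a^2$, this solution satisfies $\|y\|\le\varepsilon+\delta a^2+\frac12\|y\|$. Hence $\|y\|\le4a^2\varepsilon$, and both differences in (8) are at most $8a^4\varepsilon<\mu$. Thus $z_i>0$ for $i\in S$ and $w_i>0$ for $i\notin S$.

The variables $y_i$ for $i\in R$ and $v_i$ for $i\notin R$ equal $\varepsilon+\delta z_i$, which is positive. The point is therefore a vertex of $P$, and so $w_0>0$. ∎

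*Proof of Theorem 1.* For (a), note that $v\ge\varepsilon e$ on the face $y=0$, so the constraints $v\ge0$ are redundant there. An edge with an endpoint in this face has $v>0$ in its relative interior. If it belongs to $G_i$ with $i\le n$, it must have $y=0$ throughout. The statement about Lemke's algorithm is then Theorem 1(a) of [16].

For (b), let $S$ be the support of the solution. The initial solution is $U(\emptyset)$. Add the elements of $S$ in increasing order; by Lemma 2 this leads to $U(S)$ along $2d$ edges. Exchanging $w_0$ and $z_0$ leads to $X(S,S)$ along an edge of $G_0$. For $j\in R$, the vertices $X(S,R)$ and $X(S,R\setminus\{j\})$ are adjacent in $G_{n+j}$. So $d$ more edges lead to $X(S,\emptyset)$, which is the given solution.

Part (c) follows from (b), since all solutions are then regular and the search covers the component of $U(\emptyset)$.

For (d), let the integer $\gamma\ge1$ bound the absolute values of the data. By Cramer's rule we may take $a=(n\gamma+1)^n$ and $\mu=1/a$. Take $\delta=\varepsilon=1/(9a^5)$. The characteristic polynomial of $M_{SS}$ is monic with integer coefficients, so $\delta$ is not a root. Hence $|\det N_{SS}|\ge\delta^n$, and $b=n(a/\delta)^n$ will do. The doubled problem thus has rational data of polynomial length, and Cramer's rule supplies $k$. ∎

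A pivot brings only one variable into the basis, so a path from the initial solution to a solution with $d$ positive $z$-variables has at least $d$ edges. The length in (b) is thus of the right order.

**Example.** The two unreachable solutions in Example 2 of [16] are regular, with supports $\{3,4,5,6,7\}$ and $\{2,4,5,6,7\}$. In (4), each is at most 16 pivots from the initial solution.

Todd's search stores every complementary vertex it meets. His Algorithm 2 avoids this, but explores only part of the component. The tree of Lemma 2 lets us drop the list without losing any regular solution, in the manner of reverse search [4].

**Algorithm A.**

*Step 1.* Start at $U(\emptyset)$.

*Step 2.* At $U(S)$, attempt the $|S|+1$ pivots that lead through $X(S,S)$ to $X(S,\emptyset)$, removing indices in increasing order. Abandon the attempt if a ratio test does not select the prescribed leaving variable uniquely. If all the pivots succeed, output $(w,z)$. In either case, reverse the pivots made.

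*Step 3.* If $S=\{n\}$, stop. If $n\notin S$, move to $U(S\cup\{j+1\})$, where $j=\max(S\cup\{0\})$. Otherwise let $j=\max(S\setminus\{n\})$ and $R=S\setminus\{j,n\}$, and move through $U(S\setminus\{n\})$ and $U(R)$ to $U(R\cup\{j+1\})$. Return to Step 2.

**Theorem 2.** With the parameters of Theorem 1, Algorithm A outputs exactly the regular solutions of the LCP, each once. It makes fewer than $(n+6)2^n$ pivots, all along edges of $G$. It stores only the current tableau and a bounded number of indices.

*Proof.* Step 3 is a depth-first traversal of the tree in which the parent of $S$ is $S\setminus\{\max S\}$. The set $S$ can be read from the basis. Each tree edge is crossed at most twice, so Step 3 uses fewer than $4\cdot2^n$ pivots in all. Step 2 is executed once for each $S$ and uses at most $\sum_S2(|S|+1)=(n+2)2^n$ pivots in all.

If Step 2 succeeds, it ends at a regular solution with support $S$. Conversely, if such a solution exists, it is unique and Step 2 succeeds by Lemma 3. ∎

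## 3. Borders for a Fixed Matrix

In (3) the added coefficients do not depend on $q$; only the constant $k$ does. We now ask how many pairs a construction of this kind needs.

A *border of size $r$* for $M$ consists of matrices $D,F_1,F_2$ of sizes $n\times r$, $r\times n$ and $r\times r$. Together with $q$ and a vector $h$, it defines the system

$$w=q+Mz+Dx,\qquad u=h+F_1z+F_2x,\qquad w,z,u,x\ge0, \tag{9}$$

with pairs $(w_i,z_i)$ and $(u_l,x_l)$.

The border *serves* $q$ if, for some $h$, system (9) is bounded and its graph contains a path from a complementary solution with $z=0$ to one with $x=0$. It is *universal* if it serves every $q$ for which (1) is nondegenerate and the LCP is solvable.

**Theorem 3.** Every $n\times n$ matrix has a universal border of size $2n+2$. A matrix with no zero principal minor has one of size $n+1$. In both cases, for any $q$, one can choose $h$ and an initial solution so that every regular solution with $d$ positive $z$-variables is reached within $5d+3$ pivots.

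*Proof.* Multiplying $q$ and $h$ by the same positive number does not change the graph. We may therefore suppose $\|q\|$ to be as small as we please.

If $M$ has no zero principal minor, suppose $\|q\|\le1$ and take $\delta=0$ in Theorem 1. Then $a$, $b$ and $\lambda$ can be chosen from $M$ alone, while $\varepsilon$ and $k$ occur only in $h$.

For general $M$, choose $a\ge\|M\|+2$ that also bounds $\|M_{SS}^{-1}\|$ for every nonsingular $M_{SS}$. Choose $\varepsilon,\delta,b,\lambda$ as in §2 with $\mu=\frac12$. These depend only on $M$.

Write $\mathbf 1_S$ for the indicator vector of $S$, and put $q^S=e-(I+M)\mathbf 1_S$. The LCP with constant vector $q^S$ has the solution $z=\mathbf 1_S$, $w=e-\mathbf 1_S$. Suppose that $M_{SS}$ is nonsingular and

$$\|p-q^S\|\le \frac1{2a^2}. \tag{10}$$

Then $\|p\|\le a$, and replacing $q^S$ by $p$ changes this basic solution by at most $a^2\|p-q^S\|\le\frac12$. So the LCP with constant vector $p$ has a regular solution with support $S$ to which Lemma 3 applies.

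Now replace $q$ in (4a) by

$$p=q+te-(I+M)s,$$

and add $n+1$ pairs $(t',t)$ and $(s'_i,s_i)$ of nonnegative variables, with

$$t'=1-t,\qquad s'=(\eta+t)e-s,\qquad \eta>0. \tag{11}$$

This is a bounded system with a border of size $2n+2$ that depends only on $M$.

For $t\in\{0,1\}$ and any set $R$, the choice $s=(\eta+t)\mathbf 1_R$ is a regular complementary vertex of (11). Call it the *setting* $(t,R)$. It gives

$$p(t,R)=q+tq^R-\eta(I+M)\mathbf 1_R.$$

Equations (11) involve no other variables. Hence a setting, together with a regular vertex of (4) for the constant vector $p(t,R)$, is a regular vertex of the whole system.

Suppose $\|q\|\le1/(4a^2)$. Choose $\eta$ so small that the following hold for the support $S$ of each regular solution of the original LCP:

- the vector $p(1,S)$ satisfies (10);
- for every $R\subseteq S$, the LCP with constant vector $p(0,R)$ has a regular solution with support $S$.

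This is possible by continuity. Choose $k$ large enough for all the finitely many vectors $p(t,R)$.

Start at $U(\emptyset)$ with setting $(0,\emptyset)$, and let $S$ be such a support, with $|S|=d$. Keeping the zeros of $U(\emptyset)$, change the setting to $(0,S)$ one index at a time, and then to $(1,S)$. This takes $d+1$ pivots. With the setting fixed, Lemmas 2 and 3 lead to $X(S,\emptyset)$ in $3d+1$ pivots. Finally, keeping the zeros of $X(S,\emptyset)$, undo the changes of setting in $d+1$ pivots.

The vertices in the first stage are regular by Lemma 2, and those in the last stage are regular by the choice of $\eta$ and $k$. In these two stages each pivot exchanges the members of one pair, so it follows an edge of $G$. The final vertex is the given solution, with $z_0,y,t,s$ all zero. ∎

The linear growth in Theorem 3 cannot be avoided. We use Rado's theorem [12] in its defect form [11]: if $E_j$, $j\in J$, are finitely many finite sets of vectors, then the largest number of linearly independent vectors that can be chosen, at most one from each $E_j$, is

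$$\min_{T\subseteq J}\Big(\dim\operatorname{span}\bigcup_{j\in T}E_j+|J\setminus T|\Big). \tag{12}$$

**Theorem 4.** Let $n\ge2$. Let $M$ be block diagonal with $m=\lfloor n/2\rfloor$ blocks $\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and one further block $(1)$ if $n$ is odd. For every $n\times r$ matrix $D$ with $r\le n/8$, there is a $q$ such that:

a) system (1) is nondegenerate and the LCP is solvable;

b) for no choice of $F_1,F_2,h$ does the graph of (9) contain a path from a point with $x=0$ to a point with $z=0$.

In particular, every universal border for $M$ has size greater than $n/8$.

*Proof.* Put $p=q+Dx$. A $2\times2$ block with indices $i,i'$ has the equations

$$w_i=p_i+z_{i'},\qquad w_{i'}=p_{i'}+z_i.$$

Suppose both of its pairs are complementary. If $p_i<0$, then $z_{i'}>0$, so $w_{i'}=0$ and $p_{i'}\le0$. By symmetry,

$$p_ip_{i'}\ge0. \tag{13}$$

Thus at every point of a path in $G$, inequality (13) holds for all blocks but at most one. This remains true under lexicographic perturbation, since a perturbed path yields, in the limit, a polygonal path of almost complementary points of (9).

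The vector $q$ that we construct has no zero entry, and its two entries in each $2\times2$ block have the same sign. The two variables in any equation of (1) then cannot both vanish, so (1) is nondegenerate. Each block is solved by $z=0$ or by $w=0$. This will give (a).

For a set $T$ of $2\times2$ blocks, let $\rho(T)$ be the rank of the rows of $D$ belonging to those blocks. Since $m\ge4r$, there is a minimal nonempty set $J$ of blocks with $|J|\ge4\rho(J)$. Let $V$ be the span of the corresponding rows.

If $V=\{0\}$, take $q=-e$. Then $p$ is negative on the blocks of $J$ for every $x$, so no feasible point has $z=0$. Assume from now on that $V\ne\{0\}$.

For $j\in J$, let $E_j\subseteq V^4$ consist of the vectors obtained by placing either row of block $j$ in one of the four summands. For a proper subset $T$ of $J$, minimality gives $|T|\le4\rho(T)$. Hence

$$4\rho(T)+|J\setminus T|\ge|J|\ge4\rho(J).$$

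So (12) equals $4\rho(J)=\dim V^4$, and we can choose a basis of $V^4$ with at most one vector from each $E_j$. In other words, there are disjoint sets $J_1,\dots,J_4\subseteq J$, and an index $i(j)$ in each block $j$ of their union $J^*$, such that the rows $D_{i(j)}$, $j\in J_l$, form a basis of $V$ for each $l$. Let $i'(j)$ be the other index of block $j$.

Choose $f\in V$ with no zero coordinate in any of the four bases. Choose signs $\theta_j=\pm1$ so that $f$ is a strictly positive combination of the rows $\theta_jD_{i(j)}$ over $J_1$, and also over $J_3$, while $-f$ is such a combination over $J_2$, and also over $J_4$. Replacing $f$ by $-f$ if necessary, we may assume that some $\theta_j=-1$. There are then numbers $\alpha_j>0$ with

$$\sum_{j\in J_1\cup J_2}\alpha_j\theta_jD_{i(j)}=0,\qquad \sum_{j\in J_3\cup J_4}\alpha_j\theta_jD_{i(j)}=0. \tag{14}$$

Let $\Phi(x)$ be the maximum of $|D_ix|$ over all indices $i$ in the blocks of $J$. Suppose that

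$$\theta_jD_{i(j)}x\ge-1\quad\text{for all but at most one }j\in J^*. \tag{15}$$

One of the two sums in (14) avoids the exceptional block. That equation bounds each of its terms $\theta_jD_{i(j)}x$ from above as well as below, and its rows span $V$. Hence there is a constant $K\ge0$, independent of $x$, such that (15) implies $\Phi(x)\le K$.

Define

$$q_{i(j)}=\theta_j,\qquad q_{i'(j)}=(K+1)\theta_j\qquad(j\in J^*),$$

and let all other entries of $q$ equal $-1$.

Consider a point of a path in $G$ at which $\Phi(x)<K+1$. There $\theta_jp_{i'(j)}>0$ for every $j\in J^*$. By (13), $\theta_jp_{i(j)}\ge0$ for all but at most one $j\in J^*$. This is (15), so $\Phi(x)\le K$. Therefore $\Phi$ takes no value in the interval $(K,K+1)$ on any path.

At a point with $x=0$ we have $\Phi=0$. At a feasible point with $z=0$ we have $q+Dx\ge0$, and a block with $\theta_j=-1$ then gives $\Phi\ge K+1$. Since $\Phi$ is continuous, no path joins two such points. ∎

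By Theorems 3 and 4, the least size of a universal border, in the worst case over matrices of order $n$, is $\Theta(n)$. In particular, no bounded number of covering vectors chosen from $M$ alone can make Todd's search succeed on all solvable nondegenerate problems, whatever bounding constraints accompany them.

## 4. Equilibria of Games

Let $C\ge0$ be an $n\times n$ matrix with no zero column, and consider the LCP for

$$w=e-Cz,\qquad w\ge0,\quad z\ge0. \tag{16}$$

Its nonzero solutions, scaled to sum to one, are the symmetric equilibria of the game $(C,C^T)$. The graph $G$ of (16) is the symmetric Lemke–Howson graph, and $z=0$ is the artificial equilibrium.

**Theorem 5.** Suppose that (16) is nondegenerate. Then $(C,C^T)$ can be enlarged to a symmetric game with $2n+1$ strategies in which every symmetric equilibrium of $(C,C^T)$ remains an equilibrium. In the symmetric Lemke–Howson graph of the larger game, each of these equilibria lies within $3d+2$ pivots of the artificial equilibrium, where $d$ is the number of strategies it uses.

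*Proof.* Form (4) with $M=-C$ and $q=e$. All its constant terms are positive. Dividing each equation by its constant term gives a bounded system $\hat w=e-\hat C\hat z$ with the same graph, and $C$ is a principal submatrix of $\hat C$. Each nonzero complementary solution of this system scales to a symmetric equilibrium of $(\hat C,\hat C^T)$.

The origin is the solution of the LCP with empty support. By Theorem 1(b), it is one pivot from the initial solution, which is in turn joined to the given equilibrium by $3d+1$ edges. ∎

For a bimatrix game with payoff matrices $A,B>0$, take $C=\begin{pmatrix}0&A\\B^T&0\end{pmatrix}$. The nonzero solutions of the LCP for (16) then correspond to the Nash equilibria of $(A,B)$ [16, Theorem 5]. So Todd's search on (4) finds every equilibrium of a nondegenerate bimatrix game, including those that no sequence of Lemke–Howson paths in the game itself can reach. The matrix $\hat C$ does not retain the two-block form of $C$.

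## 5. Discussion

Todd argued that completing a pivoting structure is useful because artificial solutions give new places from which to search. Theorem 1 shows that $n$ more pairs supply enough such places for every nondegenerate problem. Theorem 4 shows that a linear number is needed in the worst case when the added columns are fixed before $q$.

These results concern reachability. Following the short path of Theorem 1(b) directly requires knowing the support of the solution, and Algorithm A does not improve on the worst-case cost of enumerating complementary bases. The general LCP is NP-complete [5], so a polynomial bound is not to be expected. We make no claim about solutions that are not regular, which a perturbation of $q$ may destroy.

Two questions remain open. The worst-case size of a smallest universal border lies between $n/8$ and $2n+2$, and we do not know the correct constant. Theorem 4 allows the added rows to depend on $q$, but not the columns $D$. We do not know whether columns that depend on $q$ can connect all solutions using $o(n)$ added pairs.
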